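# Step Bounds and Starting Points for the Successive Approximate Algorithm Are Intractable, Even for Nearly Orthonormal Constraints

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty intersection of $r$ closed half-spaces that misses the origin $O$. Xu's successive approximate algorithm leads from any $x_0\in K$ to the best approximation $P_K(O)$ in $k<2^r$ steps. We show that this bound cannot be replaced by one that is both accurate and easy to evaluate. For every $a<1/2$, no polynomial-time algorithm computes an upper bound on $k$ that is always within a factor $2^{ar}$ of $k$. No unproved hypothesis is needed. Deciding whether $k\le N$ is EXPTIME-complete, and deciding whether a prescribed segment in $K$ contains a starting point with $k\le N$ is NEXPTIME-complete. The results concern exact arithmetic on rational data. They hold even when the Gram matrix of the normals is arbitrarily close to the identity, in which case Dykstra's algorithm converges at an explicit and arbitrarily fast linear rate.

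## 1. INTRODUCTION

Let $K$ be a nonempty intersection of $r$ closed half-spaces in a Hilbert space, with $O\notin K$. Dykstra's algorithm [2] approximates $P_K(O)$ by cycling through the half-spaces. Deutsch and Hundal [3] bounded its error by $\rho c^j$ with $c<1$, but did not estimate $\rho$. Xu [1] proposed the *successive approximate algorithm* as an alternative with explicit guarantees. It reaches $P_K(O)$ from any $x_0\in K$ in a finite number $k$ of steps. Its error decreases monotonically and can be bounded from the current iterate, and $k$ is at most a sum of binomial coefficients that is less than $2^r$. Xu ends by observing that $k$ depends on the problem and on $x_0$, and may be much smaller than this bound. Two questions follow. Is there a usable bound that reflects the given data? Can one tell whether a good starting point is available?

The algorithm traces the gradient flow of $\frac12\|x\|^2$ on $K$, which Langlois, Onwunta, and Darbon [4] have recently used in the same way. Polyhedral flows of this type can have exponentially many pieces. Morin, Prabhu, and Zhang [5] proved this for the gravitational method, and Hajiaghayi and Shin [6, Sect. 8] give a doubling construction for steepest ascent. Such examples do not exclude a bound that is large on the bad problems and small on the good ones.

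Hardness of prediction is known for pivoting methods. The path of the simplex method is PSPACE-complete for certain rules [7, 8]. For the nearest point problem, Disser and Mosis [9] proved that the path of Wolfe's method is PSPACE-hard and its step count NP-hard. These results exclude efficient prediction only under unproved hypotheses. On the positive side, Arnström and Axehill [10] certify step counts of active-set methods by partitioning a set of parameters.

This paper answers both questions negatively, and the lower bounds on running time are unconditional. The reason is that an iterate of Xu's algorithm, unlike a simplex vertex, is not determined by its active set. Its digits can hold an exponentially long tape. Good conditioning does not help: our normals are linearly independent and as nearly orthonormal as one wishes.

Some of the tools are borrowed. The coding of stacks by real numbers is due to Siegelmann and Sontag [11]. Simulating a directed network by a symmetric one, with separated scales and an external or internal clock, comes from work on Hopfield nets [12, 13]. The main new ingredients are Lemma 4, which computes exactly although its clock is inexact and its signal becomes doubly exponentially small, and Lemma 6, which turns that signal into exponentially many steps.

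## 2. MAIN RESULTS

Let $X$ be a Euclidean space with its standard coordinates. For linearly independent $f_1,\dots,f_r\in X$ and $c_1,\dots,c_r\in\mathbb R$ write

$$H_i=\{x\mid\langle x,f_i\rangle=c_i\},\qquad K=\{x\mid\langle x,f_i\rangle\le c_i,\ i=1,\dots,r\},\qquad I(x)=\{i\mid x\in H_i\}.$$

Assume $O\notin K$ and put $P=P_K(O)$. Let $P_I$ be the point of $\bigcap_{i\in I}H_i$ nearest to $O$. Starting points are taken in $K\cap\operatorname{span}\{f_i\}$, since the algorithm begins by projecting onto this span.

We recall the sequence of [1]. The point $x_1$ is the last point of $K$ on the segment $[x_0O]$. If $j\ge1$ and $x_j\ne P$, choose $I_j\subset I(x_j)$ so that

$$O\ne P_{I_j}=-\sum_{i\in I_j}\mu_i^jf_i,\qquad \mu_i^j\ge0,$$

and so that the last point of $K$ on $[x_jP_{I_j}]$ differs from $x_j$. That point is $x_{j+1}$. By [1, Theorem], such a choice exists, $x_{j+1}$ does not depend on it, the norms $\|x_j\|$ do not increase, and $x_k=P$ for some $k=k(x_0)<2^r$. We put $x_j=P$ for $j>k$. The sequence does not depend on the lengths of the $f_i$, so we do not normalize them.

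For a matrix $A$, let $\Sigma|A|$ be the sum of the absolute values of its entries. Let $G=(\langle f_i,f_j\rangle)$. Throughout, $\eta\in(0,1/4]$ is a fixed rational number.

DEFINITION. The data $(f_i,c_i)_{i=1}^r$ form an *$\eta$-problem* if $O\notin K$ and $\Sigma|G-I|\le\eta$. A starting point $x_0\ne P$ *stalls for $J$ steps* if

$$\|x_j-P\|\ge(1-\eta)\|x_0-P\|,\qquad j\le J.$$

Dykstra's algorithm is fast on every $\eta$-problem. Its iterate is $-\sum\mu_if_i$, and it updates

$$\mu_i\leftarrow\Big(-c_i-\sum_{j\ne i}G_{ij}\mu_j\Big)^+\Big/G_{ii}.$$

The numbers $|G_{ij}|/G_{ii}$, $i\ne j$, have sum at most $\eta$. By the usual Gauss–Seidel estimate, each cycle multiplies the Euclidean error in $\mu$ by at most $\eta$. The error after $j$ cycles is therefore at most $2\eta^j\|P\|$.

In the Theorem all input data are rational and written in binary, $L$ is their total length, and algorithms are multitape Turing machines.

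THEOREM. *The following statements hold within the class of $\eta$-problems.*

(i) *Let $a,b\ge0$ and $a+3b<1/2$. No deterministic algorithm with running time $2^{br}L^{O(1)}$ computes, for every problem and starting point, a number $B$ with*

$$k(x_0)\le B\le2^{ar}k(x_0).$$

(ii) *Given a problem, $x_0$, and $N$, it is EXPTIME-complete to decide whether $k(x_0)\le N$. Moreover, no polynomial-time algorithm always finds a point within $\frac13\|x_0-P\|$ of $x_N$.*

(iii) *Given a problem, a segment of starting points, and $N$, it is NEXPTIME-complete to decide whether some point $x_0$ of the segment has $k(x_0)\le N$. For each fixed $a<1/2$, this stays NEXPTIME-hard under the promise that, if there is no such point, every point of the segment stalls for $2^{ar}N$ steps.*

(iv) *There is a constant $C'$ such that each of the following occurs for infinitely many $r$, with data of length polynomial in $r$:*

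- *a starting point stalls for $2^{r/2-C'}$ steps;*
- *a coordinate of an iterate has a denominator with at least $2^{r/2-C'}$ binary digits;*
- *$k(x_0)$ changes its value at least $2^{2^{r/9}}$ times as $x_0$ runs along a segment.*

Xu's bound is trivially within a factor $2^r$ of $k$. By (i), no polynomial-time bound reduces this factor to $2^{ar}$ with $a<1/2$. By (ii), the $N$th iterate cannot be located efficiently even roughly, although $P$ itself is computable in polynomial time [14]. Some restriction on the starting point is necessary in (iii), since $k(P)=1$.

## 3. PROOF OF MAIN RESULTS

For a continuous $\psi$ on $[0,\infty)$ with $\psi(0)\le0$, put

$$(R\psi)(s)=\max\{0,\ \max_{0\le u\le s}\psi(u)\}.$$

By Skorokhod's lemma, $\lambda=R\psi$ is the only continuous nondecreasing function with $\lambda(0)=0$ such that $z=\lambda-\psi\ge0$ and $\lambda$ is constant on intervals where $z>0$. For vectors $p\le0$, $q$ and a matrix $A$, the *system* $(p,q,A)$ is

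$$\lambda_i=R\psi_i,\qquad \psi(s)=p+sq+A\lambda(s).\tag{3.1}$$

We call $\psi_i$ the *input* and $z_i=\lambda_i-\psi_i$ the *slack* of the variable $\lambda_i$.

The map $R$ is nonexpansive in the supremum norm on each $[0,s]$. So (3.1) has exactly one solution if the absolute row sums of $A$ are less than $1$ (cf. [15]). The same holds for a general continuous driving term in place of $p+sq$, and for the increments of $\lambda$ after any given time. Also, $R$ is positively homogeneous and commutes with continuous nondecreasing changes of time.

LEMMA 1. (a) *For an $\eta$-problem and a starting point $x_0$, let $\lambda$ solve $(p,q,E)$, where $p_i=\langle x_0,f_i\rangle-c_i$, $q=-c$, and $E=I-G$. Put*

$$x(s)=\frac{x_0-\sum_i\lambda_i(s)f_i}{1+s}.$$

*There are times $0\le s_1<\dots<s_k\le\infty$ such that $\lambda$ is linear on each interval into which they divide $[0,\infty)$, and $x(s_j)=x_j$ whenever $s_j<\infty$. The slope of $\lambda$ on $(s_j,s_{j+1})$ is $\mu^j$, and $\mu^1,\dots,\mu^{k-1}$ have distinct supports.*

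(b) *Every system $(p,q,E)$ with $E$ symmetric, $\Sigma|E|\le\eta$, and some $q_i>0$ arises in this way. The problem depends only on $(q,E)$, and $x_0$ is a linear function of $p-q$ with $\|x_0\|\le2\|p-q\|$. For a rational system, rational data can be computed in polynomial time.*

*Proof.* (a) We build a function $\lambda$ from the sequence and check that it solves the system. For any $\lambda$, the slack is

$$z_i(s)=(1+s)\big(c_i-\langle x(s),f_i\rangle\big).\tag{3.2}$$

Take $\lambda=0$ until $x(s)=x_0/(1+s)$ reaches $x_1$, at time $s_1$. From time $s_j$ on, give $\lambda$ the slope $\mu^j$. Then

$$(1+s)x(s)=(1+s_j)x_j+(s-s_j)P_{I_j},\tag{3.3}$$

so $x(s)$ runs along $[x_jP_{I_j}]$ and reaches $x_{j+1}$ at a time $s_{j+1}$.

By [1, Lemma 3], a feasible point is the best approximation exactly when it is a nonpositive combination of its active normals. If $s_{j+1}=\infty$, then $x_{j+1}=P_{I_j}$ is such a point, so $j+1=k$. If $s_k<\infty$, continue with the slope given by such a representation of $P$, so that $x(s)=P$ for $s\ge s_k$. By (3.2), the slacks are nonnegative and only variables with zero slack increase. Thus $\lambda$ is the solution.

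By the same criterion, $P_{I_j}$ is the point nearest to $O$ in the intersection of the half-spaces indexed by $I_j$. Let $j+1<k$. The point $x_{j+1}$ lies on their boundaries, and the step from it toward $P_{I_{j+1}}$ is nonzero and feasible. So $P_{I_{j+1}}$ lies in that intersection. It differs from $P_{I_j}$, because no further progress toward $P_{I_j}$ is possible. Hence $\|P_{I_j}\|$ increases strictly with $j$. Since $P_{I_j}=P_J$ for the support $J$ of $\mu^j$, the supports are distinct.

(b) The matrix $G=I-E$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. A positive rational $u/v$ equals $uv/v^2$, and the binary expansion of $uv$ writes it as a sum of $O(\log(2uv))$ rational squares. This gives $G=FF^T$, and we take the rows of $F$ as the $f_i$. Put $c=-q$, and determine $x_0$ in their span by $\langle x_0,f_i\rangle=p_i-q_i$. The norm bound follows from $\|G^{-1}\|\le4/3$. ∎

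Call $A$ *layered* if each index $i$ has a level $h(i)\in\{1,\dots,\bar h\}$ such that $A_{ij}=0$ for $h(j)>h(i)$, and the entries with $h(i)=h(j)$ form a symmetric matrix $A^0$ with $\Sigma|A^0|\le\eta/2$. A layered system can be solved uniquely, level by level. For $\theta>0$, define $\tilde A$ by adding weak feedback:

$$\tilde A_{ij}=A_{ij}\quad\text{if }h(j)\le h(i),\qquad \tilde A_{ij}=\theta^{2(h(j)-h(i))}A_{ji}\quad\text{if }h(j)>h(i).$$

LEMMA 2. *Let $A$ be layered, let $\beta\ge1$ bound $\Sigma|A|$ and all $|p_i|,|q_i|$, and let $0<\omega\le1$. Put $\Gamma=(2\beta+2)^{\bar h}$, $\theta=\eta\omega/(4\beta^2\Gamma)$, and $\Theta=\operatorname{diag}(\theta^{h(i)})$. Then $E=\Theta\tilde A\Theta^{-1}$ is symmetric and $\Sigma|E|\le\eta$. The system $(p,q,\tilde A)$ has a unique solution $\tilde\lambda$, and $\Theta\tilde\lambda$ solves $(\Theta p,\Theta q,E)$. At time $s$, the variables and inputs of $(p,q,\tilde A)$ differ from those of $(p,q,A)$ by at most $\omega(1+s)$.*

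*Proof.* For $h(j)\le h(i)$ we have $E_{ij}=E_{ji}=\theta^{h(i)-h(j)}A_{ij}$. So $\Sigma|E|\le\eta/2+2\theta\beta\le\eta$. Homogeneity of $R$ gives the correspondence between the two systems, and hence existence and uniqueness.

Write $|A|=(|A_{ij}|)$. If a vector $e\ge0$ satisfies $e\le\gamma\mathbf 1+|A|e$, then

$$\max_ie_i\le\Gamma\gamma.\tag{3.4}$$

Indeed, the maximum on one level is at most $2\gamma$ plus $2\beta$ times the maximum on the lower levels, and (3.4) follows by induction.

Let $\Lambda=\max_i\tilde\lambda_i(s)$. As $\tilde\lambda$ is nondecreasing, (3.4) applies to $e=\tilde\lambda(s)$ with $\gamma=\beta(1+s)+\theta^2\beta\Lambda$. Since $\theta^2\beta\Gamma\le1/2$, we get $\Lambda\le2\Gamma\beta(1+s)$.

Next let $e_i=\max_{[0,s]}|\tilde\psi_i-\psi_i|$, which also bounds $|\tilde\lambda_i-\lambda_i|$ on $[0,s]$. Then $e\le\theta^2\beta\Lambda\mathbf 1+|A|e$. Hence $e_i\le2\theta^2\beta^2\Gamma^2(1+s)\le\omega(1+s)$. ∎

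We now define a clock. Let $m\ge1$, $T_l=2^{m+3-l}$, and $T=T_0$. The *ladder of height $m$*, with *time* $t$ and *scale* $\sigma$, has the $2m+2$ variables $\tau,u_0,u_l,v_l$ $(1\le l\le m)$. With $S_0=u_0$ and $S_l=u_l+v_l$, their inputs are

$$\begin{aligned}\psi_\tau&=t,&\psi_{u_0}&=t-\tfrac12\sigma T,\\ \psi_{u_l}&=t-\tfrac32\tau+\tfrac32S_{l-1},\qquad&\psi_{v_l}&=t-\tfrac32S_{l-1}-\tfrac14\sigma T_{l-1}.\end{aligned}\tag{3.5}$$

It is layered, with $\tau,u_0$ on level $1$ and $u_l,v_l$ on level $l+1$.

For $t=s$ and $\sigma=1$, we attach three further variables $\alpha_0,\alpha_1,\alpha_2$ by

$$\psi_{\alpha_i}=\tfrac54V_i-\tfrac14s+i-3,\qquad V_0=s-S_{m-1}-v_m,\quad V_1=v_m,\quad V_2=S_{m-1}-u_m.$$

Put $\nu=T/16=2^{m-1}$. The *windows* of $\alpha_i$ are the intervals $[16j+4i+2,\,16j+4i+5]$, $0\le j<\nu$. All $3\nu$ windows are disjoint, and the last one ends at $T-3$.

LEMMA 3. *Let $t=s$ and $\sigma=1$. On $[0,T]$, $S_l$ has slope $0$ on the first half and slope $1$ on the second half of each period of length $T_l$. Each $\alpha_i$ rises by $1$ in each of its windows and has slack at least $1/4$ at all other times.*

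*Proof.* Clearly $\tau=s$ and $S_0=(s-T/2)^+$. Assume the claim for $S_{l-1}$ and consider a period of length $T_{l-1}$.

The input of $u_l$ starts the period at its record value. It has slope $-1/2$ on the first half and slope $1$ on the second. So $u_l$ rises, with slope $1$, exactly on the last quarter.

The input of $v_l$ starts the period $T_{l-1}/4$ below $v_l$. It has slope $1$ on the first half and $-1/2$ on the second. So $v_l$ rises, with slope $1$, exactly on the second quarter, and its slack at the end is again $T_{l-1}/4$. This proves the claim for $S_l$. For $s\ge T$, the same induction gives slope $1$ for $S_l$ and $u_l$, and slope $0$ for $v_l$.

Since $T_{m-1}=16$, the function $V_i$ has slope $1$ on $[16j+4i,\,16j+4i+4]$, $0\le j<\nu$, and is constant elsewhere. Thus $\psi_{\alpha_i}$ has slope $1$ on these intervals and $-1/4$ elsewhere. It starts at $i-3\le-1$ and equals $j$ at $s=16j+4i+3$. The assertion about $\alpha_i$ follows. ∎

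Next we define a *processor* for a rational $D\times D$ matrix $W$ and a vector $y\in[-1,1]^D$. It has three *banks* $0,1,2$ of $D$ *cells*, and each cell has two variables $\lambda^+,\lambda^-$. Subscripts will refer to banks. Put

$$M=\begin{pmatrix}I&\varepsilon I&\varepsilon W\\ \varepsilon I&I&\varepsilon I\\ \varepsilon W^T&\varepsilon I&I\end{pmatrix}.$$

The *drive* $U$ is the same for all cells of a bank:

$$U_0=20\alpha_0+20\alpha_1-\alpha_2-\zeta-2,\qquad U_1=20\alpha_1+20\alpha_2-\zeta,\qquad U_2=20\alpha_0-\alpha_1+20\alpha_2-\zeta.$$

The variable $\zeta$ will serve to switch the processor off. Define vectors indexed by the cells,

$$d=M(y,0,0)^T+\tfrac15(2\lambda^+-\lambda^-),\qquad \rho=M^{-1}d,\qquad g=\tfrac15(\lambda^++2\lambda^-)-U,$$

and specify the inputs $\psi^\pm=\lambda^\pm-z^\pm$ through the slacks

$$z^+=g+2\rho,\qquad z^-=2g-\rho.\tag{3.6}$$

Up to constants, $(\psi^+,\psi^-)$ equals $(U,2U)+A^0(\lambda^+,\lambda^-)$, with the symmetric matrix

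$$A^0=\frac15\begin{pmatrix}4&-2\\-2&1\end{pmatrix}\otimes(I-M^{-1}).$$

Fix a rational $\varepsilon\in(0,1/4]$ so small that $\varepsilon\Sigma|W|\le1$ and $\Sigma|A^0|\le\min\{\eta/2,1/200\}$. Let $\varphi$ act on each coordinate by

$$\varphi(u)=4u/5\quad(u\ge0),\qquad \varphi(u)=u/5\quad(u\le0).$$

LEMMA 4. *Let $\zeta=0$, and let $\alpha_0,\alpha_1,\alpha_2$ be any continuous nondecreasing functions that vanish at $0$ and rise in turn. That is, in successive disjoint windows one of them rises, in the order $0,1,2,0,\dots$, by an amount in $[1/2,3/2]$, and there is no other change. Then, after $3j$ windows,*

$$d_0=\varepsilon^{3j}(W\varphi)^j(y).$$

*Proof.* Nothing changes between windows. Within a window we use the increment of the rising function as time, so the window has length between $1/2$ and $3/2$.

Over a time interval of length $\Delta$, each variable increases by at most $40\Delta$ plus $1/200$ of the largest increase, hence by at most $41\Delta$. So the term $A^0\lambda$ changes each input at a rate of at most $1/4$.

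Call a cell *closed* if both its slacks vanish, that is, if $g=\rho=0$ there. We claim that at the start of a window of $\alpha_i$, the banks other than $i$ are closed and the slacks in bank $i$ are at most $5$. This is true initially, when $\rho=(y,0,0)$ and $g=(2\cdot\mathbf 1,0,0)$. Assume it at the start of a window of $\alpha_i$, and count banks modulo $3$.

- In banks $i$ and $i+2$, the inputs rise at rate at least $19$. These banks are closed at the end, and bank $i+2$ is closed throughout.
- If $i\ne0$, the inputs in bank $i+1$ fall at rates between $3/4$ and $9/4$. Its variables are constant, so $d_{i+1}$ is constant, and its slacks stay below $5$.
- If $i=0$, the inputs in bank $1$ change at rate at most $1/4$, so its slacks stay below $5$.

This proves the claim. In particular, at the start of a window of $\alpha_i$, the vector $\rho$ is supported on bank $i$ and $d_i=\rho_i$.

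Consider a window of $\alpha_0$. Since $\rho_2=0$ throughout,

$$d_0=\rho_0+\varepsilon\rho_1,\qquad d_1=\varepsilon\rho_0+\rho_1.\tag{3.7}$$

Thus a cell of bank $0$ and the corresponding cell of bank $1$ form a separate system of four variables. It has the form (3.6), with $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right)$ in place of $M$, and so its solution is unique. We exhibit that solution. Let $u$ be the initial value of $\rho_0$ in this cell. Here $U_0$ increases and $U_1$ is constant.

If $u\ge0$, no variable moves until $g_0$ has fallen to $u/2$. Then, as a parameter $v$ runs from $0$ to $u$,

$$\rho_0=u-v,\quad \rho_1=\tfrac45\varepsilon v,\quad g=\tfrac12\rho,\quad \Delta\lambda_0^-=(5-4\varepsilon^2)v,\quad \Delta\lambda_1^-=\varepsilon v,\quad \Delta\lambda^+=0.$$

If $u<0$, no variable moves until $g_0$ has fallen to $-2u$. Then, as $v$ runs from $0$ to $|u|$,

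$$\rho_0=u+v,\quad \rho_1=-\tfrac15\varepsilon v,\quad g=-2\rho,\quad \Delta\lambda_0^+=\tfrac12(5-\varepsilon^2)v,\quad \Delta\lambda_1^+=2\varepsilon v,\quad \Delta\lambda^-=0.$$

In both cases (3.7) holds, the moving variables have zero slack, and the others have nonnegative slack. The quantity $U=\frac15(\lambda^++2\lambda^-)-g$ is constant in bank $1$ and strictly increasing in $v$ in bank $0$, as required. After this stage the cell of bank $0$ is closed. Its two variables then rise in the ratio $1:2$, which leaves $d$ unchanged. Bank $0$ is closed at the end of the window, so this last stage is reached, and $\rho_1=\varepsilon\varphi(u)$.

Now let $u$ denote the whole vector $\rho_0=d_0$ at the start of a cycle of three windows. After the first window, $\rho=(0,\varepsilon\varphi(u),0)$, so $d_2=\varepsilon^2\varphi(u)$. The second window preserves $d_2$ and ends with $\rho=(0,0,d_2)$, so $d_0=\varepsilon^3W\varphi(u)$. The third preserves $d_0$. The lemma follows because $\varphi$ is positively homogeneous. ∎

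By a *machine* we mean a finite automaton with finitely many binary stacks and one accepting state. At each step it reads a *choice bit* and the top of each stack. It then changes state, and pushes, pops, or leaves each stack. The input word is initially on one stack. With two stacks per tape, such a machine simulates a deterministic or nondeterministic multitape Turing machine with constant slowdown, idling once it has halted.

LEMMA 5. *For every machine there are a rational $D\times D$ matrix $W$, a power of two $\ell$, and a distinguished coordinate with the following property. From an input word one can compute in polynomial time a rational affine map $y:[0,1]\to[-1,1]^D$ such that, for every $t\ge1$, the distinguished coordinate $\operatorname{out}_t(\xi)$ of $(W\varphi)^{\ell t}(y(\xi))$ is nonnegative, and:*

(a) *if $\xi=\sum_{j=1}^t2\beta_j3^{-j}$ with $\beta_j\in\{0,1\}$, then $\operatorname{out}_t(\xi)$ is $0$ if the choices $\beta_1,\dots,\beta_t$ lead to the accepting state at step $t$, and is $1$ otherwise;*

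(b) *if no choices do so, then $\operatorname{out}_t(\xi)\ge1$ for all $\xi\in[0,1]$.*

*Proof.* Put $\operatorname{sat}(u)=u^+-(u-1)^+$. As in [11], code a stack $w_1w_2\dots$, read from the top, by $u=\sum(2w_i+1)4^{-i}$. Then $\operatorname{sat}(4u)$ indicates that the stack is nonempty, and $\operatorname{sat}(4u-2)$ that its top is $1$. Pushing and popping $w$ are the affine maps $(u+2w+1)/4$ and $4u-2w-1$. Code the state by a standard unit vector, and let $\gamma$ be the resulting code of a configuration.

A *situation* consists of the state, the choice bit $\beta$, and the readings of the stacks. Its indicator $\chi$ is a conjunction of some number $J$ of indicators, so it equals $(\text{their sum}-J+1)^+$. In each situation, a given coordinate of the next code is an affine function $F$ of $\gamma$, and $|F|\le3$ on all codes. That coordinate is therefore the sum over situations of $(F+3\chi-3)^+$. This defines a nonnegative map $\Phi(\gamma,\beta)$ for all real arguments, which performs one step on codes and bits. Let the integer $\Lambda$ be a Lipschitz constant for $\Phi$ in the maximum norm.

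Starting with the initial code, the given $\xi$, and $\pi=o=0$, iterate

$$\begin{gathered}\beta=\operatorname{sat}(3\xi-1),\qquad \xi'=3\xi-2\beta,\qquad \gamma'=\Phi(\gamma,\beta),\\ \pi'=\Lambda\big(\pi+\min\{\beta,1-\beta\}\big),\qquad o'=(1-\gamma'_{\rm acc}+\pi')^+.\end{gathered}\tag{3.8}$$

Here $\gamma_{\rm acc}$ is the coordinate of the accepting state. Note that $\xi$ stays in $[0,1]$.

In case (a), the successive values of $\beta$ are the bits $\beta_j$ and $\pi$ stays $0$. So $o$ has the stated value after $t$ steps. For general $\xi$, round each $\beta$ to a nearest bit, and let $\hat\gamma$ be the code of the run with the rounded choices. By induction, $\|\gamma-\hat\gamma\|_\infty\le\pi$. In case (b) this gives $\gamma_{\rm acc}\le\pi$ after $t$ steps, so $o\ge1$.

The map (3.8) is composed of rational affine maps and positive parts, and its state is nonnegative. Add a constant coordinate $1$, and carry each intermediate quantity as a difference of two nonnegative ones. The map becomes a composition of maps $v\mapsto(B_hv)^+$, $h=1,\dots,\ell$. Padding with identities, we may take $\ell$ to be a power of two and $B_\ell=I$.

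Arrange the $B_h$ in a block cyclic matrix $B$. If the state is placed in the first block and the other blocks are zero, then $\ell$ iterations of $v\mapsto Bv^+$ perform one step of (3.8). Finally, $v^+=\frac13(4\varphi(v)+\varphi(-v))$. Hence

$$W=\frac13\begin{pmatrix}4B&B\\-4B&-B\end{pmatrix}\quad\text{satisfies}\quad W\varphi(v,-v)=(Bv^+,-Bv^+).$$

Take $y(\xi)=(v,-v)$ with $v$ the initial vector, and distinguish the coordinate that holds $o$. ∎

For the next two lemmas, fix a machine and take $W,D,\ell$ from Lemma 5. Let an input word be given, together with $m'\ge1$ and $m$ such that $\ell$ divides $\nu=2^{m-1}$. Put

$$T=2^{m+3},\qquad T'=2^{m'+3},\qquad T_*=2TT',\qquad \sigma(\xi)=\varepsilon^{3\nu}\operatorname{out}_{\nu/\ell}(\xi).$$

Since $\varepsilon\Sigma|W|\le1$, we have $0\le\sigma(\xi)\le1$. "Polynomial time" means polynomial in $m$, $m'$, and the length of the word.

LEMMA 6. *One can compute in polynomial time a rational system $(p(\xi),q,E)$ with $2m+2m'+6D+8$ variables, where $p$ is affine in $\xi\in[0,1]$, $E$ is symmetric, $\Sigma|E|\le\eta$, and some $q_i>0$. Its solution has these properties:*

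(a) *if $\sigma(\xi)=0$, its slope vectors have at most $2^{2m+6D+7}$ distinct supports;*

(b) *if $\sigma(\xi)>0$, it has more than $2^{m'}$ breakpoints in $[T_*,\,T_*+\sigma(\xi)T']$.*

*Proof.* Form a layered system from the following parts, in increasing order of level:

1. a ladder of height $m$, with time $s$ and scale $1$;
2. the variables $\alpha_0,\alpha_1,\alpha_2$, and a variable $\zeta$ with input $s-T$;
3. the processor for $W$ and $y(\xi)$;
4. a second ladder of height $m'$, with time $s-T_*$, whose scale is the distinguished coordinate of $d_0(s)$.

That coordinate is an affine function of the processor's variables. So the system has the form (3.1), and only $p$ depends on $\xi$.

We first examine this layered system. By Lemma 3, $\alpha_i\le\nu$, so no drive rises by more than $40\nu$. The processor's variables are therefore at most $81\nu$, and the scale of the second ladder has absolute value at most $1+33\nu\le3T$. By (3.5), the second ladder is zero on $[0,T+1]$, and its inputs there are at most

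$$T+1-T_*+\tfrac32TT'\le-1.$$

In particular $p\le0$. For $s\ge T$, the $\alpha_i$ are constant and $\zeta=s-T$. So the processor is then constant, with slacks at least $s-T$.

Apply Lemma 2 with $\omega=1/(100(T+T'))$. Take $\beta$ large enough for all $\xi\in[0,1]$, and also for a separate ladder of height $m'$ with time $s$ and scale $1$. There are $O(m+m')$ levels and we may take $\log\beta=O(m+m')$, so all numbers have polynomial length. The required system is $(\Theta p,\Theta q,E)$. Scaling by $\Theta$ preserves supports and breakpoints, so it suffices to study $(p,q,\tilde A)$. Its solution is piecewise linear by Lemma 1.

On $[0,T+1]$, its variables and inputs are within $1/100$ of those of the layered system. Therefore, on this interval:

- the second ladder is exactly zero, so the processor receives no feedback;
- $\zeta$ is exactly zero up to time $T-1$;
- each $\alpha_i$ has positive slack outside its windows, so it is exactly constant there, and it rises in each window by an amount in $[1/2,3/2]$.

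Lemma 4 now applies. At time $T-3$, the distinguished coordinate of $d_0$ is exactly $\sigma=\sigma(\xi)$. On $[T-3,T+1]$ the drives can only fall, so the processor is constant. For $s\ge T+1$ its slacks are at least $s-T-2\omega(1+s)>0$. Hence it stays constant forever.

From time $T+1$ on, the second ladder thus obeys its own equations (3.5), with the feedback of Lemma 2 among its levels and with the constant scale $\sigma\ge0$. It remains zero until time $T_*$. Denote its value at time $T_*+t$ by $Z^\sigma(t)$. Uniqueness and homogeneity give

$$Z^0(t)=tZ^0(1),\qquad Z^\sigma(t)=\sigma Z^1(t/\sigma)\quad(\sigma>0).$$

If $\sigma=0$, the second ladder has at most two slope vectors. There are $2m+6D+6$ other variables, and (a) follows.

For (b), apply Lemma 2 to $Z^1$. Without feedback, Lemma 3 shows that $2S_{m'}(t)-t$ takes the values $0,-4,0,-4,\dots$ at $t=0,4,8,\dots,T'$. Feedback changes these values by less than $1$. So the increments still alternate in sign over $2^{m'+1}$ consecutive intervals. Hence $Z^1$ has at least $2^{m'+1}-1>2^{m'}$ breakpoints in $(0,T')$, and (b) follows by scaling. ∎

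LEMMA 7. *Let $C=6D+9$. One can compute in polynomial time a rational $\eta$-problem with $r=2m+2m'+C$, and a segment of starting points $x_0(\xi)$, $\xi\in[0,1]$, such that:*

(a) *if $\sigma(\xi)=0$, then $k(x_0(\xi))\le2^{2m+C}$;*

(b) *if $\sigma(\xi)>0$, then $x_0(\xi)$ stalls for $2^{m'}$ steps, and two distinct iterates are within distance $\sigma(\xi)$ of each other.*

*Proof.* Replace the system of Lemma 6 by $(\kappa'p(\xi),\kappa q,E)$, where

$$\kappa'=\frac{\kappa\eta}{2(T_*+T')}.$$

This multiplies the variables by $\kappa'$ and all times by $\kappa'/\kappa$. Lemma 1(b) gives a problem and starting points $x_0'(\xi)$, affine in $\xi$. Choose a rational $\kappa>0$ of polynomial length so that $\|x_0'(\xi)\|\le\eta/4$ for all $\xi$.

Add a new coordinate direction $f_*$ and the half-space $\langle x,f_*\rangle\le0$. Put $x_0(\xi)=x_0'(\xi)-f_*$. The new variable has the constant input $-1$ and stays zero, and the other variables are unchanged. So (a) follows from Lemmas 1(a) and 6(a).

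Since $x_0'(\xi)\in K$, we have $\|P\|\le\eta/4$, and thus $\|x_0-P\|\le1+\eta/2$. Also $\langle P,f_*\rangle=0$, because deleting this component preserves feasibility. In case (b) there are more than $2^{m'}$ breakpoints up to time $\eta/2$. Hence $s_j\le\eta/2$ for $1\le j\le2^{m'}$, and for these $j$,

$$\|x_j-P\|\ge|\langle x_j,f_*\rangle|=\frac1{1+s_j}\ge1-\frac\eta2\ge(1-\eta)\|x_0-P\|.$$

Moreover, $s_{j+1}-s_j\le\sigma(\xi)/2$ for some $j\ge1$. As $P_{I_j}$ is the projection of $O$ on an affine set containing $x_j$, we have $\|P_{I_j}-x_j\|\le\|x_j\|\le\|x_0\|\le2$. By (3.3), $0<\|x_{j+1}-x_j\|\le\sigma(\xi)$. ∎

*Proof of the Theorem.* (i) Choose a rational $u$ with $u(1/2-a)>3$ and $bu<1$. This is possible since $a+3b<1/2$. Choose $\gamma$ with $bu<\gamma<1$. By the time hierarchy theorem [16], some language is decidable in deterministic time $O(2^n)$ but not in time $O(2^{\gamma n})$. Fix a machine for it.

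For a word of length $n$, take $m=n+O(1)$ so large that the machine halts within $\nu/\ell$ steps. Take $m'=\lceil(u/2-1)n\rceil$ and $\xi=0$. Then $r=un+O(1)$, and $L$ is polynomial in $n$. Suppose $B$ is computed as in (i). By Lemmas 5 and 7, a rejected word gives $B\ge k>2^{m'}$. An accepted word gives

$$B\le2^{ar+2m+C}=2^{(au+2)n+O(1)}<2^{m'}$$

for large $n$. Comparing $B$ with $2^{m'}$ decides the language in time $2^{bun}n^{O(1)}$, a contradiction.

(ii) Put $y_j=(1+s_j)x_j$. If the step from $x_j$ is stopped by $H_i$ at a finite time, then by (3.3),

$$s_{j+1}-s_j=\frac{(1+s_j)c_i-\langle y_j,f_i\rangle}{\langle P_{I_j},f_i\rangle-c_i},\qquad y_{j+1}=y_j+(s_{j+1}-s_j)P_{I_j}.$$

This is an affine map of $(s_j,y_j)$ whose coefficients have length $L^{O(1)}$. Over a common denominator, the length of the numbers grows by $L^{O(1)}$ per step. Since $k<2^r$, and $I_j$ can be found by enumeration, the whole sequence can be computed in time $2^{O(r)}L^{O(1)}$.

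For hardness, fix a machine for a language in EXPTIME. Take $m$ polynomial in $n$ and large enough for it to halt, and put $N=2^{2m+C}$, $m'=2m+C$, $\xi=0$. An accepted word gives $k\le N$, so $x_N=P$. A rejected word gives

$$\|x_N-P\|\ge\tfrac34\|x_0-P\|>0.$$

This proves EXPTIME-hardness. The point $P$ is computable in polynomial time [14], so a point within $\frac13\|x_0-P\|$ of $x_N$ would distinguish the two cases. This cannot be done in polynomial time, because $\mathrm P\ne\mathrm{EXPTIME}$.

(iii) We may assume $a\ge0$. Fix a machine for a language in NEXPTIME, and choose $m$ and $N$ as in (ii). Since $a<1/2$, we can choose $m'=O(m)$ with

$$m'\ge a(2m+2m'+C)+2m+C,$$

that is, $2^{m'}\ge2^{ar}N$. If the word is accepted, Lemmas 5(a) and 7(a) give a point of the segment with $k\le N$. Otherwise, by Lemmas 5(b) and 7(b), every point of the segment stalls for $2^{ar}N$ steps.

For membership, parametrize the given segment by $x_0(\xi)$, and suppose some real $\xi\in[0,1]$ gives $k\le N$. Fix the sets $I_j$ and $I(x_j)$ of this run, and regard $\xi$ and the finite $s_j$ as unknowns. The vectors

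$$y_j=x_0(\xi)+\sum_{l=1}^{j-1}(s_{l+1}-s_l)P_{I_l}$$

are affine in the unknowns. Impose $0\le\xi\le1$ and $0\le s_1<s_2<\cdots$. Require $\langle y_j,f_i\rangle\le(1+s_j)c_i$, with equality exactly for $i\in I(x_j)$. If $s_k$ is finite, also require $y_k=(1+s_k)P$.

This linear system is solvable and has exponential size. It therefore has a rational solution of exponential length [17, Chap. 10]. For that solution, the points $y_j/(1+s_j)$ have the same active sets as before. Each step is admissible and is stopped by the same hyperplane, since both facts depend only on the fixed sets. So these points follow the successive approximate sequence, which reaches $P$ in at most $k$ steps. A nondeterministic algorithm can guess this rational $\xi$ and compute the sequence in exponential time, as in (ii).

(iv) Take a machine that never accepts, and $\xi=0$, so that $\sigma=\varepsilon^{3\nu}$. With $m$ fixed and $m'\to\infty$, Lemma 7(b) gives the first example.

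With $m'=1$ and $m\to\infty$, it gives two distinct rational iterates within distance $4^{-3\nu}$. In a coordinate where they differ, one of them has denominator at least $2^{3\nu}$. As $\nu=2^{r/2-O(1)}$, this is the second example.

For the third, take a machine that is in its accepting state exactly when its last choice was $0$. Let $m'=3m$ and $t=\nu/\ell$. List the $2^t$ numbers $\sum_{j\le t}2\beta_j3^{-j}$ in increasing order. Their last bits alternate, so alternately $k\le2^{2m+C}$ and $k>2^{3m}$. For large $m$, the value of $k$ thus changes at least $2^t-1$ times along the segment. Since $r=8m+C$, this exceeds $2^{2^{r/9}}$ for large $m$. ∎

We close with two limitations. The hardness proofs use doubly exponentially short steps, so they concern the exact sequence of [1] and make no claim about rounded implementations. Also, we do not know whether the threshold $1/2$ for $a$ in (i) can be raised. Xu's bound shows that it cannot be raised beyond $1$.

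## REFERENCES

1. S. Xu, Successive approximate algorithm for best approximation from a polyhedron, *J. Approx. Theory* **93** (1998), 415–433.
2. R. L. Dykstra, An algorithm for restricted least squares regression, *J. Amer. Statist. Assoc.* **78** (1983), 837–842.
3. F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case, *Numer. Funct. Anal. Optim.* **15** (1994), 537–565.
4. G. P. Langlois, A. Onwunta, and J. Darbon, Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions, arXiv:2610.30300, 2026.
5. T. L. Morin, N. Prabhu, and Z. Zhang, Complexity of the gravitational method for linear programming, *J. Optim. Theory Appl.* **108** (2001), 633–658.
6. M. Hajiaghayi and S. Shin, Settling the time and structural complexity of Bertrand networks, arXiv:2611.22216, 2026.
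7. I. Adler, C. Papadimitriou, and A. Rubinstein, On simplex pivoting rules and complexity theory, *in* "Integer Programming and Combinatorial Optimization," Springer, 2014.
8. J. Fearnley and R. Savani, The complexity of the simplex method, arXiv:1404.0605, 2014.
9. Y. Disser and N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680, 2026.
10. D. Arnström and D. Axehill, A unifying complexity certification framework for active-set methods for convex quadratic programming, arXiv:2003.07605, 2020.
11. H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* **50** (1995), 132–150.
12. J. Šíma, P. Orponen, and T. Antti-Poika, On the computational complexity of binary and analog symmetric Hopfield nets, *Neural Comput.* **12** (2000), 2965–2989.
13. J. Šíma and P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Comput.* **15** (2003), 693–733.
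14. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Math. Dokl.* **20** (1979), 1108–1111.
15. J. M. Harrison and M. I. Reiman, Reflected Brownian motion on an orthant, *Ann. Probab.* **9** (1981), 302–308.
16. F. C. Hennie and R. E. Stearns, Two-tape simulation of multitape Turing machines, *J. Assoc. Comput. Mach.* **13** (1966), 533–546.
17. A. Schrijver, "Theory of Linear and Integer Programming," Wiley, Chichester, 1986.
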